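# Output-Feedback LQG Control under Distributed Uncertainty: Computable and Uncomputable Robustness Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partially observed linear time-invariant plant whose noise law may depart from a Gaussian one, at each time step, by a relative entropy budget that grows quadratically with the state. The robustness margin is the largest size of this budget for which some causal controller keeps the worst-case average cost finite. We prove that no algorithm approximates the margin within any factor. This holds for stable plants of one fixed dimension with scalar process noise, whether the budgets are imposed pathwise or in mean. It extends to a single time-varying norm-bounded uncertainty block. For budgets imposed in mean we also prove a converse. If the process noise covariance is nonsingular and a standard rank condition holds on the unit circle, then linear periodic controllers approach the margin at an explicit rate, and the margin is computable.

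**Key words:** Robustness; Output feedback; Relative entropy; Periodic control; Undecidability.

## 1 Introduction

Linear Quadratic Gaussian (LQG) control owes much of its success to the fact that a search over all causal output-feedback laws reduces to two Riccati equations. The resulting loop, however, may have arbitrarily small stability margins [1]. Robust control has therefore sought descriptions of the model error which are realistic and still allow the best controller to be computed.

*Distributionally robust control* describes the error by a set of noise laws. In [2] this set is defined by a *single* relative entropy constraint over the horizon, with a budget that grows with the energy of an uncertainty output. The output-feedback problem then reduces to risk-sensitive control and a search over one multiplier. Falconi, Ferrante and Zorzi [3] argue that one constraint *per time step* is more realistic. They study the resulting D²-LQG problem under state feedback and leave output feedback open. Two examples show what is at stake in that case.

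1. Time-varying errors in the plant and sensor matrices act as noise proportional to the current state. The first question about such errors is how large they may be before every controller fails.
2. If the uncertainty output is small at some instant, a measurement taken then is reliable, because the adversary cannot borrow budget from other instants. A controller can arrange such instants on purpose.

Linear or affine output feedback is known to be optimal for several ambiguity sets that do not depend on the state [4,5,6]. For state-dependent budgets, [5] proposes an approximate recursion.

This paper determines whether the best achievable robustness margin can be computed at all. The answer depends on the nominal covariance $V$ of the process noise.

- If $V$ may be singular, **the margin cannot be approximated within any factor** (Theorem 4.1). No algorithm separates plants that tolerate a huge uncertainty from plants on which a tiny one forces exponential growth. This holds for pathwise constraints and for constraints in mean.
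- If $V\succ0$, the constraints are imposed in mean, and a standard rank condition holds, then linear periodic controllers approach the margin and **the margin is computable** (Theorem 3.1).

The plants in the first result also satisfy the rank condition, so the rank of $V$ is what separates the two cases. A singular $V$ arises whenever noise enters through fewer channels than there are states. It is excluded in [3], and is studied for relative entropy filtering in [7].

The closest negative results we know concern other problems. Robust stability *analysis* under time-varying perturbations is undecidable at the exact threshold [8], although the underlying joint spectral radius can be approximated to any accuracy. Uncomputability with a gap is known for the lower spectral radius [9] and for partially observed Markov decision processes [10], where a discrete choice of dynamics is part of the model. Static output feedback is NP-hard [11,12], but decidable. Here the plant is linear and time-invariant, there is one unstructured uncertainty channel, and the controller is unrestricted.

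The main idea is to make the discrete choices arise from the uncertainty itself. We build a plant with an estimation error that is necessarily large when the uncertainty output is large at two consecutive instants. The controller can avoid such pairs only by spelling out a solution of a Post correspondence problem. We use Paterson's matrix encoding of that problem [13], in a quantitative form that also excludes approximate solutions. The positive result combines Lagrange duality, the Gaussian comparison argument of [4,5], and an exponential weighting adapted to the multipliers.

Section 2 states the problem. Sections 3 and 4 treat nonsingular and singular $V$, respectively. Section 5 extends the negative result to norm-bounded uncertainty, and Section 6 concludes. Standard tools are collected in Appendices A and B.

### Notation

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the length of a word. For a deterministic matrix, $\|\cdot\|$ is the spectral norm. For a random vector or matrix, $\|x\|=(\tilde{\mathbf E}|x|^2)^{1/2}$, where $\tilde{\mathbf E}$ is the expectation under the actual noise law. The relative entropy is $\mathcal R(\cdot\|\cdot)$, and $D^+$ is the pseudoinverse of $D$. For weights $\lambda_t>0$ we write $|v|_\lambda^2=\sum_t\lambda_t|v_t|^2$.

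## 2 Problem formulation

Consider the plant

$$
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad y_t=Cx_t+\eta_t,\qquad z_t=Ex_t,\qquad x_0=0, \tag{1}
$$

with state $x_t\in\mathbf R^n$, input $u_t\in\mathbf R^m$ ($m\ge1$), measurement $y_t$ and uncertainty output $z_t$. Nominally, the noise $v_t=(w_t,\eta_t)\in\mathbf R^\ell$ is white with law $f=\mathcal N(0,I)$, so that $V=DD^\top$.

A policy $\pi$ is a sequence of Borel maps $u_t=\pi_t(y_0,\dots,y_t)$. The adversary chooses the law $\tilde f$ of the noise trajectory. Let $\tilde f_t$ be the conditional law of $v_t$ given $v_0,\dots,v_{t-1}$, and let $\mathcal R_t=\mathcal R(\tilde f_t\|f)$. Fix $d>0$. For a radius $\kappa\ge0$, the *pathwise* constraints are those of [3]:

$$
\mathcal R_t\le d+\tfrac12\kappa^2|z_t|^2\quad\text{almost surely, for every }t. \tag{2}
$$

The constraints *in mean* are

$$
\tilde{\mathbf E}\,\mathcal R_t\le d+\tfrac12\kappa^2\|z_t\|^2\quad\text{for every }t. \tag{3}
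$$

In either case, the cost and the optimal value are

$$
J_N(\pi,\tilde f)=\sum_{t=0}^N\big(\|x_{t+1}\|^2+\|u_t\|^2\big),\qquad J_N^\star(\kappa)=\inf_\pi\sup_{\tilde f}J_N(\pi,\tilde f).
$$

A radius is *tolerable* if $J_N^\star(\kappa)=O(N)$. Any other positive definite weights give the same notion. The *robustness margin* is the supremum of the tolerable radii, or zero if there are none. It is denoted by $\kappa_{\rm p}$ under (2) and by $\kappa_{\rm m}$ under (3). Since (2) implies (3), we have $\kappa_{\rm m}\le\kappa_{\rm p}$.

By Lemma A.1, (3) implies

$$
a\|v_t\|^2\le\kappa^2\|z_t\|^2+2d-\ell\ln(1-a),\qquad 0<a<1. \tag{4}
$$

We shall use a condition familiar from $H^\infty$ control.

**Assumption 1.** The matrix $\begin{bmatrix}\zeta I-A&-B\\ E&0\end{bmatrix}$ has full column rank for every complex $\zeta$ with $|\zeta|=1$.

**Remark 1.** The policy may be nonlinear, may have unbounded memory and may depend on $N$. Our adversary may use the whole past, whereas that of [3] is Markovian. The adversary constructed in Section 4 depends on $x_t$ alone, so Theorem 4.1 holds under both conventions.

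## 3 Robustness margin with nonsingular noise

Throughout this section $V\succ0$, Assumption 1 holds, and the constraints are (3). Choose $c\ge\max\{1,\|D^+\|^2\}$ such that, for every $N$, all trajectories of (1) satisfy

$$
\sum_{t=0}^N|x_{t+1}|^2\le c\Big(\sum_{t=0}^N\big(|z_t|^2+|v_t|^2\big)+|x_{N+1}|^2\Big). \tag{5}
$$

To obtain $c$, truncate $(x_t,u_t)$ after time $N$. The truncated sequence satisfies the state equation with $Dw_N$ replaced by $Dw_N-x_{N+1}$, and with no later noise. Parseval's identity then gives (5), with a constant computable from $\|D\|$ and the least singular value in Assumption 1.

Given $\kappa>0$ and $0<\varepsilon\le1/4$, define

$$
M=c(3+2\kappa^{-2}),\qquad \delta=\frac{\varepsilon}{\sqrt{2cM}},\qquad \Sigma_0=\frac1\delta\ln\frac{2cM}{\varepsilon},
$$

and take an integer

$$
L\ge c^2\big((n\kappa^{-2}+\ell)\Sigma_0+nM\big)/\varepsilon . \tag{6}
$$

For a fixed plant and radius, $L$ can be taken of order $\varepsilon^{-2}\ln(1/\varepsilon)$.

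**Theorem 3.1.** *Let $V\succ0$, let Assumption 1 hold, and impose the constraints in mean. If $\kappa$ is tolerable, then some linear periodic policy of period at most $L$ has worst-case cost $O(N)$ at radius $(1-2\varepsilon)\kappa$. For rational plants, $\kappa_{\rm m}$ can be computed to any prescribed accuracy.*

The proof rests on a finite test and three lemmas.

**Test $\mathsf T(L,\kappa)$.** There exist weights $\lambda_0=1$ and $\lambda_1,\dots,\lambda_L\ge1/2$, and a causal linear policy on $[0,L]$, such that every deterministic $v$ satisfies

$$
\kappa^2\sum_{t=0}^L\lambda_t|z_t|^2\le|v|_\lambda^2,\qquad \sum_{t=0}^L|x_{t+1}|^2\le M|v|_\lambda^2 . \tag{7}
$$

**Lemma 3.1.** *Suppose that some policy has worst-case cost at most $J<\infty$ on the horizon $N$. Then there are $\mu_t\ge0$ with $2d\sum_t\mu_t\le J$, and a causal linear policy, such that every deterministic $v$ satisfies*

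$$
\sum_{t=0}^N\big(|x_{t+1}|^2+|u_t|^2+\kappa^2\mu_t|z_t|^2\big)\le\sum_{t=0}^N\mu_t|v_t|^2 . \tag{8}
$$

*Proof.* Fix the policy, and let $\Omega$ be the convex set of laws of $(v_0,\dots,v_N)$ with finite relative entropy to the nominal law. The function

$$
\tilde{\mathbf E}\,\mathcal R_t=\mathcal R(\tilde f_{0:t}\,\|\,\tilde f_{0:t-1}\otimes f),
$$

where $\tilde f_{0:t}$ is the law of $(v_0,\dots,v_t)$, is convex on $\Omega$. The cost and $\|z_t\|^2$ are affine. They are also finite, because any law in $\Omega$ satisfies (3) once it is mixed, with small enough weight, into the nominal law.

The nominal law is strictly feasible. Denote the left side of (8) by $\Phi$. Theorem B.1 gives $\mu_t\ge0$ with

$$
\tilde{\mathbf E}\,\Phi-2\sum_t\mu_t\tilde{\mathbf E}\,\mathcal R_t+2d\sum_t\mu_t\le J\quad\text{on }\Omega. \tag{9}
$$

At the nominal law this yields $2d\sum_t\mu_t\le J$.

Let $\bar y=Fv$ be the output of (1) for $u=0$. Causal functions of $y$ are causal functions of $\bar y$ and conversely, and this correspondence preserves linearity. For $u=U\bar y$ with $U$ block lower triangular, write $\Phi=v^\top\Psi(U)v$. This expression is convex in $U$.

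Now take $\tilde f=\mathcal N(0,I+sX)$ with $X\succeq0$ and $s>0$. This is the nominal noise plus an independent random shift, so convexity gives $2\tilde{\mathbf E}\,\mathcal R_t\le s\operatorname{tr}X_{tt}$. Project $u$ orthogonally onto the linear functions of $v$. This does not increase $\tilde{\mathbf E}\,\Phi$. Since $v$ is Gaussian, the projection of $u_t$ is linear in $\bar y_0,\dots,\bar y_t$. With $Y=\operatorname{diag}(\mu_tI)$, (9) therefore implies

$$
s\,\inf_U\operatorname{tr}\big[(\Psi(U)-Y)X\big]\le J .
$$

Let $s\to\infty$ and apply Theorem B.2 on $\{X\succeq0:\operatorname{tr}X=1\}$. The infimum over $U$ of the largest eigenvalue of $\Psi(U)-Y$ is then at most zero. It is attained, because $\Psi(U)\succeq F^\top U^\top UF$ and $F$ has full row rank. ∎

**Lemma 3.2.** *If $\kappa$ is tolerable, then $\mathsf T(L,\kappa)$ holds for every $L\ge1$.*

*Proof.* Lemma 3.1 gives (8) with $\sum_t\mu_t\le\Gamma N$, where $\Gamma$ does not depend on $N$. A single impulse $w_t$ produces $x_{t+1}=Dw_t$, so $\mu_t\ge\|D\|^2$.

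Put $L'=L+\lceil2\Gamma\rceil$ and choose $s\le N/2$ with $\mu_s\le2\Gamma$. As long as some $t\in(s,s+L']$ has $\mu_t<\mu_s/2$, replace $s$ by $t$. There are at most $\log_2(2\Gamma/\|D\|^2)$ replacements, so for large $N$ the procedure ends with $s+L'\le N$.

Set $\lambda_t=\mu_{s+t}/\mu_s\ge1/2$ for $t\le L'$. Take the noise to be zero before $s$, and move the time origin to $s$. For $v$ supported on $[0,L]$, (8) gives

$$
\mu_s^{-1}\sum_{t=0}^{L'}|x_{t+1}|^2+\kappa^2\sum_{t=0}^{L'}\lambda_t|z_t|^2\le|v|^2_\lambda .
$$

This proves the first inequality in (7). Since $L'-L\ge\mu_s$, it also shows that $|x_{k+1}|^2\le|v|_\lambda^2$ for some $k\in[L,L']$. Applying (5) on the horizon $k$ proves the second inequality. ∎

**Lemma 3.3.** *If (6) and $\mathsf T(L,\kappa)$ hold, then some linear periodic policy of period at most $L$ has worst-case cost $O(N)$ at radius $(1-2\varepsilon)\kappa$.*

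*Proof.* We first find $\tau\in[1,L]$, positive weights $\nu_t$ with $\nu_0=1$, and a linear policy on $[0,\tau]$ such that

$$
(1-\varepsilon)^2\kappa^2\sum_{t=0}^\tau\nu_t|z_t|^2\le|v|_\nu^2,\qquad c|x_{\tau+1}|^2\le\varepsilon|v|_\nu^2 . \tag{10}
$$

Let $\Sigma=\sum_{t=0}^L1/\lambda_t$.

*Case $\Sigma\ge\Sigma_0$.* Define $r_0=1$ and $r_{t+1}=r_t/(1-\delta/\lambda_t)$. Feed the policy of the test with $r_ty_t$, and let its output be $r_tu_t$. Then $x'_t=r_tx_t$ is the trajectory of the test loop driven by

$$
v'_t=r_tv_t+\big(\delta\lambda_t^{-1}D^+x'_{t+1},\,0\big).
$$

By (7) and $\lambda_t\ge1/2$, the last term has weighted norm at most $\delta\sqrt{2cM}\,|v'|_\lambda=\varepsilon|v'|_\lambda$. Hence $|v'|_\lambda\le|v|_\nu/(1-\varepsilon)$, where $\nu_t=\lambda_tr_t^2$. Moreover, $r_{L+1}\ge e^{\delta\Sigma}\ge2cM/\varepsilon$. Applying (7) to $v'$ gives (10) with $\tau=L$.

*Case $\Sigma<\Sigma_0$.* Keep the policy of the test and set $\nu=\lambda$. Give the noise space the norm $|\cdot|_\lambda$. By (7), the maps from $v$ to $z_t$, $v_t$ and $x_{L+1}$ have squared Frobenius norms at most $n/(\kappa^2\lambda_t)$, $\ell/\lambda_t$ and $nM$. Sum (5) over an orthonormal basis. The squared Frobenius norms of the maps $v\mapsto x_{t+1}$ then add up to at most

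$$
c\big((n\kappa^{-2}+\ell)\Sigma_0+nM\big)\le\varepsilon L/c .
$$

For some $\tau\in[1,L]$, the term corresponding to $x_{\tau+1}$ is therefore at most $\varepsilon/c$. Causality gives (10).

In both cases, choose $v_0=(D^+\bar x,0)$. Then $y_0=0$, $u_0=0$, and $x_1=\bar x$ is arbitrary. Multiply the first inequality in (10) by $1-\varepsilon$ and add the second. With $\kappa_1^2=(1-\varepsilon)^3\kappa^2$, we obtain

$$
\kappa_1^2\sum_{t=1}^\tau\nu_t|z_t|^2+c|x_{\tau+1}|^2\le c|x_1|^2+\sum_{t=1}^\tau\nu_t|v_t|^2 . \tag{11}
$$

Repeat steps $1,\dots,\tau$ of the policy and the weights periodically, erasing the controller's memory after each period. Without noise, (10) gives $|x_{\tau+1}|^2\le\varepsilon|x_1|^2$. The loop is thus exponentially stable and has a finite $\ell_2$ gain from $v$ to $(x,u)$. Summing (11) and using causality gives, for every $N$,

$$
\kappa_1^2\sum_{t\le N}\nu_t|z_t|^2\le\sum_{t\le N}\nu_t|v_t|^2 .
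$$

Finally, impose (3) with radius $\kappa_2=(1-2\varepsilon)\kappa<\kappa_1$. All second moments are finite, by (4) and induction. Choose $a\in(\kappa_2^2/\kappa_1^2,1)$ in (4) and sum with weights $\nu_t$. This gives $\sum_{t\le N}\nu_t\|v_t\|^2=O(N)$ uniformly over the adversaries, and the cost bound follows. ∎

*Proof of Theorem 3.1.* Lemmas 3.2 and 3.3 give the first assertion.

For rational data, $\mathsf T(L,\kappa)$ is a first-order sentence over the reals, so it is decidable [14]. If it holds, then $\kappa_{\rm m}\ge(1-2\varepsilon)\kappa$. If it fails, then $\kappa_{\rm m}\le\kappa$. Assumption 1 and $V\succ0$ give $ED\ne0$, and an impulse $w_0$ in (7) shows that the test fails for $\kappa>\sqrt2/\|ED\|$.

Run the test for $\kappa=h,2h,\dots$ until it first fails, say at $(k+1)h$. Then

$$
(1-2\varepsilon)kh\le\kappa_{\rm m}\le(k+1)h .
$$

The length of this interval tends to zero with $h$ and $\varepsilon$. ∎

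**Remark 2.** The weights $\nu_t$ play the role of the time-varying multipliers of [3], and they can be taken periodic. We make no claim about the efficiency of the algorithm. The proof needs $V\succ0$ because it treats both a rescaling of the state and a restart of the controller as noise.

## 4 Robustness margin with singular noise

An instance of the *modified Post correspondence problem* consists of five pairs $(g_i,h_i)$ of words over $\{1,2\}$. It is *solvable* if

$$
g_1g_{j_1}\cdots g_{j_k}=h_1h_{j_1}\cdots h_{j_k}
$$

for some $k\ge0$ and some indices $j_1,\dots,j_k$. The ordinary problem, with no prescribed first pair, is undecidable for five pairs [15]. Trying each pair as the first shows that the modified problem is undecidable too.

**Theorem 4.1.** *From such an instance and an integer $\Lambda\ge2$ one can compute a rational plant (1) with $3916$ states, $261$ inputs, $14$ measurements and scalar process noise. The matrix $A$ is nilpotent, Assumption 1 holds, and for every $d>0$ the following is true.*

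1. *If the instance is solvable, a linear periodic policy keeps $\|x_t\|$ and $\|u_t\|$ uniformly bounded under (3) with $\kappa=\Lambda$.*
2. *Otherwise, under (2) with $\kappa=1/\Lambda$, we have $J_N^\star\ge c_*4^{N/13}$ for some $c_*>0$ and all $N\ge1$.*

*Hence no algorithm distinguishes plants with $\Lambda\le\kappa_{\rm m}\le\kappa_{\rm p}$ from plants with $\kappa_{\rm m}\le\kappa_{\rm p}\le1/\Lambda$.*

We construct the plant and establish four lemmas before giving the proof.

For a word $g$ with digits $g(1),g(2),\dots$, let $[g]=\sum_jg(j)4^{-j}$. Following [13], put

$$
W(g,h)=\begin{bmatrix}4^{|g|}&0&4^{|g|}[g]\\0&4^{|h|}&4^{|h|}[h]\\0&0&1\end{bmatrix},\qquad\text{so that}\quad W(g,h)W(g',h')=W(g'g,h'h).
$$

For $i=1,\dots,5$, let $G_i$ be a positive rational multiple of $W(g_i,h_i)$ with $\|G_i\|\le1/4$. Let $G_6=G_1\Pi$, where $\Pi$ is the orthogonal projection onto the plane normal to $(1,-1,0)^\top$. Put $\xi=(0,0,1)^\top$.

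**Lemma 4.1.** *Consider the planes $\operatorname{im}(G_{i_1}\cdots G_{i_k}G_6)$ with $k\ge0$ and $i_1,\dots,i_k\in\{1,\dots,5\}$. If the instance is solvable, one of them contains $\xi$. Otherwise, all of them have distance at least $1/17$ from $\xi$.*

*Proof.* Let $g=g_1g_{i_k}\cdots g_{i_1}$ and $h=h_1h_{i_k}\cdots h_{i_1}$. The vector

$$
\phi=\big(4^{-|g|},\,-4^{-|h|},\,[h]-[g]\big)^\top
$$

is normal to the plane, since $\phi^\top W(g,h)=(1,-1,0)$. If $g=h$, then $\phi^\top\xi=0$.

If $g\ne h$, pad both words with zeros. They first differ at a position $j\le\min\{|g|,|h|\}+1$, and later digits differ by at most $2$. Thus

$$
|\phi_3|\ge4^{-j}/3\ge\max\{|\phi_1|,|\phi_2|\}/12 .
$$

It follows that $|\phi|\le17|\phi_3|=17|\phi^\top\xi|$. ∎

**The plant.** Let $T=13$, and let $H$ be a positive integer. The input $u_t$ consists of a scalar $\hat w_t$, two rows $a^0_t,b_t\in\mathbf R^{1\times T}$, and six matrices $a_t^1,\dots,a_t^6\in\mathbf R^{3\times T}$. An argument $(j)$ selects column $j$. All signals vanish at negative times. Define

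$$
\begin{aligned}
e_t&=w_{t-1}-\hat w_t,\\
q_t&=e_{t-T}-\sum_{j=1}^T\big(a^0_{t-T+j}(j)+b_{t-T+j}(j)\big),\\
p_t&=\xi a^0_{t-T}+\sum_{i=1}^5a^i_{t-T}-\sum_{i=1}^6G_ia^i_t .
\end{aligned} \tag{12}
$$

The measurements are

$$
y_t^0=w_{t-1}+\eta^0_t,\qquad y_t^j=He_{t-j}+\eta_t^j,\quad j=1,\dots,T,
$$

so $\ell=15$. Introduce the sets of delays

$$
S_i=\{1,3,\dots,2i-1\}\cup\{2i+2\}\quad(0\le i\le5),\qquad S_6=\{1,3,\dots,11\},
$$

where $S_0=\{2\}$. Each lies in $\{1,\dots,12\}$ and contains no two consecutive integers. On the other hand,

$$
i<j\quad\Longrightarrow\quad 2i+1\in S_j\ \text{ and }\ 2i+2\in S_i . \tag{13}
$$

The uncertainty output $z_t$ stacks

$$
p_{t-1},\ p_{t-2},\ q_{t-1},\ q_{t-2},\ b_{t-1},\ b_{t-2},\qquad a^i_{t-s}\quad(0\le i\le6,\ s\in S_i).
$$

As state we take $w_{t-1}$ and the previous $15$ values of $(e,b,a^0,\dots,a^6)$. This is a time-invariant realization (1) with nilpotent $A$, $m=261$ and $n=1+15\cdot261=3916$. On a two-sided trajectory with $w=0$ and $z=0$, all of $a^i$, $b$ and $q$ vanish. So then do $e$, $\hat w$ and $x$, which proves Assumption 1.

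The signals can be read as follows. Each estimation error $e_t$ has to be absorbed by $a^0$, $b$ or $q$. The last two appear in $z$ at consecutive instants. Using $a^0$ avoids this, but starts a sequence of choices among $a^1,\dots,a^6$ which must keep $p$ at zero.

**Lemma 4.2.** *If the instance is solvable, there is a linear periodic policy with the following property. For $\theta>0$ and $0\le\rho<H$, the norms $\|x_t\|$ and $\|u_t\|$ are bounded uniformly in $t$ and over all noises satisfying*

$$
\|v_t\|\le\theta+\rho\|z_t\|\quad\text{for every }t. \tag{14}
$$

*Proof.* By Lemma 4.1 there are $K\ge2$, indices

$$
i_0=0,\qquad i_1,\dots,i_{K-2}\in\{1,\dots,5\},\qquad i_{K-1}=6,
$$

and vectors $\zeta_l$ with $\zeta_0=\xi$ and $\zeta_{l-1}=G_{i_l}\zeta_l$ for $1\le l<K$.

Call $\{kT,\dots,kT+T-1\}$ *frame $k$*, and let $\hat e_k=(y^1_{kT},\dots,y^T_{kT})/H$. Write $k=k_0+l$, with $k_0$ a multiple of $K$ and $0\le l<K$. Set

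$$
a^0_{kT}=\hat e_k\quad\text{if }l=0,\qquad\qquad a^{i_l}_{kT}=\zeta_l\hat e_{k_0},\quad b_{kT}=\hat e_k\quad\text{if }l\ge1 .
$$

All other values of the $a^i$ and of $b$ are zero. Call the instants $kT+S_{i_l}$ *busy* and all others *idle*. Set $\hat w_t=y_t^0$ at idle instants and $\hat w_t=0$ at busy ones. This policy is linear and has period $KT$.

Substitution in (12) gives

$$
p_t=0,\qquad q_{kT+T-j}=-\eta^j_{kT}/H\quad(1\le j\le T).
$$

At time $(k+1)T$, only the two $q$ entries of $z$ can be nonzero. Thus $|z_{(k+1)T}|\le|v_{kT}|/H$, and

$$
\|v_{(k+1)T}\|\le\theta+(\rho/H)\|v_{kT}\| .
$$

Since $z_0=0$, the norms $\|v_{kT}\|$ and $\|q_t\|$ are uniformly bounded.

At an idle instant $t$ of frame $k$ we have

$$
|z_t|\le|q_{t-1}|+|q_{t-2}|+|b_{kT}| .
$$

At such an instant $e_t=-\eta^0_t$. At a busy instant $e_t=w_{t-1}$, and $t-1$ is an idle instant of the same frame. So, up to sign, each error in frame $k$ is a noise component at an idle instant of that frame. By (14),

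$$
\|\hat e_{k+1}\|\le c_1+c_2\|b_{kT}\|,
$$

with constants independent of $k$ and of the noise.

Now $b_{kT}=0$ when $K$ divides $k$, and $b_{kT}=\hat e_k$ otherwise. The recursion therefore restarts every $K$ frames, and $\|\hat e_k\|$ is uniformly bounded. The same follows in turn for $a^i$, $b$, $z$, $v$, $e$ and $\hat w$. ∎

For unsolvable instances, the relevant quantities are

$$
\chi_t=\min\{|z_{t-1}|,|z_t|\},\qquad \psi_t=\sum_{s=2}^{12}\chi_{t+s}.
$$

**Lemma 4.3.** *If the instance is unsolvable, every trajectory with finitely supported $u$ and $w$ satisfies*

$$
|e_t|\le240\sum_{j=1}^T\sum_{k\ge0}4^{-k}\psi_{t+j+kT}. \tag{15}
$$

*Proof.* The definition of $z$ and (13) give

$$
|p_t|,\ |q_t|,\ |b_t|\le\psi_t,\qquad \min\{|a^i_t|,|a^{i'}_t|\}\le\psi_t\quad(i\ne i'). \tag{16}
$$

We claim that, for every $t$ and $j$,

$$
|a^0_t(j)|\le238\sum_{k\ge0}4^{-k}\psi_{t+kT}. \tag{17}
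$$

Write $\alpha^i_k=a^i_{t+kT}(j)$, and let $i_k$ be the smallest index maximizing $|\alpha_k^i|$. By (16), $|\alpha^i_k|\le\psi_{t+kT}$ for $i\ne i_k$. If $i_0\ne0$, this proves (17).

Otherwise, let $k_*\ge1$ be the first index with $i_{k_*}\in\{0,6\}$. It exists because the input eventually vanishes. Define

$$
\zeta_0=\xi\alpha_0^0,\qquad \zeta_k=\alpha_k^{i_k}\quad(0<k<k_*),\qquad \zeta_{k_*}=\alpha^6_{k_*},
$$

and reset $i_{k_*}=6$. The bound $|\alpha^i_{k_*}|\le\psi_{t+k_*T}$ remains valid for $1\le i\le5$.

For $k<k_*$, column $j$ of the equation for $p_{t+(k+1)T}$ reads

$$
\zeta_k=G_{i_{k+1}}\zeta_{k+1}+\delta_k,\qquad |\delta_k|\le5\psi_{t+kT}+\tfrac94\psi_{t+(k+1)T}.
$$

Here $\delta_k$ collects five small terms from step $k$, five small terms $G_i\alpha^i_{k+1}$, and the column of $p$. Iterating gives

$$
\xi\alpha^0_0=G_{i_1}\cdots G_{i_{k_*-1}}G_6\zeta_{k_*}+\sum_{k<k_*}G_{i_1}\cdots G_{i_k}\delta_k .
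$$

The first term on the right lies in one of the planes of Lemma 4.1. Therefore

$$
\frac{|\alpha^0_0|}{17}\le\sum_{k<k_*}4^{-k}|\delta_k|\le14\sum_{k\ge0}4^{-k}\psi_{t+kT},
$$

which is (17). Finally,

$$
e_t=q_{t+T}+\sum_{j=1}^T\big(a^0_{t+j}(j)+b_{t+j}(j)\big), \tag{18}
$$

so (15) follows from (16) and (17). ∎

**Lemma 4.4.** *Let $v_t=\sigma_t\omega_t$, where $\sigma_t^2=\theta^2+\rho^2|z_t|^2$ and $\theta>0$. Suppose that the components of all the $\omega_t$ are independent, and either all standard Gaussian or all uniform on $[-\sqrt3,\sqrt3]$. Then every policy satisfies*

$$
\|e_t\|\ge\tfrac14\big(\theta+\rho\|\chi_t\|\big),\qquad t\ge1. \tag{19}
$$

*If the instance is unsolvable and $\rho\ge1.2\cdot10^6$, then, for some $c_3>0$ independent of the policy,*

$$
\max_{t\le N+1}\|x_t\|\ge c_3\,2^{N/13},\qquad N\ge1 .
$$

*Proof.* Condition on all components of $\omega_0,\dots,\omega_t$ except the two that generate $w_{t-1}$ and $\eta_t^0$. By induction, this fixes $y_s$, $u_s$, $e_s$ and $z_s$ for $s<t$. It also fixes $z_t$ and $y_t^1,\dots,y_t^T$, since none of them involves $w_{t-1}$.

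Conditionally, $w_{t-1}$ and $\eta^0_t$ are independent, with variances $\sigma_{t-1}^2$ and $\sigma_t^2$. The input $\hat w_t$ is a function of their sum. Lemma A.2 gives $\|e_t\|^2\ge\frac18(\theta^2+\rho^2\|\chi_t\|^2)$, which implies (19).

For the second assertion, we may assume that $\|x_t\|<\infty$ for $t\le N+1$. Continue the trajectory with $u_t=0$ and $w_t=0$ for $t>N$. Put $\beta=2^{-1/T}$, apply Minkowski's inequality to (15), and sum with weights $\beta^t$. This yields

$$
\sum_t\beta^t\|e_t\|\le240\cdot13\cdot4\sum_t\beta^t\|\psi_t\|\le3\cdot10^5\sum_t\beta^t\|\chi_t\| .
$$

We have $\chi_0=0$, and $\chi_t\le|EA^{t-N-1}x_{N+1}|$ for $t>N$. Since $A$ is nilpotent, there is a constant $c_4$, depending only on the plant, such that

$$
\frac14\sum_{t=1}^N\beta^t\big(\theta+\rho\|\chi_t\|\big)\le3\cdot10^5\sum_{t=1}^N\beta^t\|\chi_t\|+c_4\beta^N\|x_{N+1}\| .
$$

As $\rho/4\ge3\cdot10^5$, we conclude that $\theta\beta/4\le c_4\beta^N\|x_{N+1}\|$. ∎

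*Proof of Theorem 4.1.* Suppose that the instance is solvable and $\kappa\le H/2$. Inequality (4) with $a=1/2$ gives (14) with $\rho=\sqrt2\kappa<H$, so Lemma 4.2 applies.

Suppose that the instance is unsolvable and $\kappa\ge10^7$. Take the Gaussian noise of Lemma 4.4 with $\theta=1$ and $\rho=\kappa/4$. It satisfies (2), because

$$
\mathcal R_t=\tfrac{15}2\big(\sigma_t^2-1-\ln\sigma_t^2\big)\le\tfrac{15}{2}\rho^2|z_t|^2\le\tfrac12\kappa^2|z_t|^2 .
$$

Hence $J_N^\star\ge c_3^2\,4^{N/13}$.

It remains to choose $H=2\cdot10^7\Lambda^2$ and to multiply $E$ by $10^7\Lambda$. The two thresholds become $\Lambda$ and $1/\Lambda$. ∎

The theorem also limits what can be proved about fundamental limitations of feedback.

**Corollary 4.1.** *Fix $\Lambda\ge2$. Suppose that a procedure lists rational plants, and lists only plants with $\kappa_{\rm m}<\Lambda$. Then it omits some plant of Theorem 4.1 with $\kappa_{\rm p}\le1/\Lambda$.*

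*Proof.* Otherwise, running the procedure alongside a search for a solution would decide the modified correspondence problem. ∎

Thus no checkable family of upper bounds on the margin, whether based on Riccati equations, semidefinite hierarchies or information inequalities, is tight up to a constant factor on all plants.

**Remark 3.** The difficulty comes from distributing the uncertainty. Take the plant before $E$ is rescaled, and replace (3) by its sum over $t\le N$, as in [2]. Use the Gaussian noise of Lemma 4.4 with $\rho=0$ and $\theta\ge1$.

The $27$ terms in (18) are entries of $z$ at times at most $t+15$, and different $t$ use different entries. By (19), for $N\ge31$,

$$
\sum_{t\le N}\|z_t\|^2\ge\frac{(N-15)\theta^2}{27\cdot16}\ge\frac{(N+1)\theta^2}{864}.
$$

The total relative entropy is at most $\frac{15}2(N+1)\theta^2$. For $\kappa\ge114$, every $\theta\ge1$ is therefore admissible, and every policy has infinite worst-case cost. With a single constraint the margin is at most $114$ for all instances. With distributed constraints it is at least $H/2$ for the solvable ones. The gain from distributing the uncertainty, which motivates [3], can thus be arbitrarily large, and no algorithm detects when it is.

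## 5 Extension

The same plants settle a deterministic question. In (1), let

$$
v_t=\bar v_t+\Delta_tz_t,\qquad |\bar v_t|\le1,\qquad \|\Delta_t\|\le\kappa, \tag{20}
$$

where $\Delta_t$ is one full, real, arbitrarily time-varying block. *Quadratic* stabilization against such a block reduces to $H^\infty$ control [16]. Without the requirement of a quadratic Lyapunov function, the problem is undecidable.

**Theorem 5.1.** *Consider the plants of Theorem 4.1 under (20).*

1. *If the instance is solvable and $\kappa=\Lambda$, a linear periodic policy keeps $x_t$ and $u_t$ uniformly bounded.*
2. *If it is unsolvable and $\kappa=1/\Lambda$, there is $c_*>0$ such that, for every policy and every $N\ge1$, some admissible $(\bar v,\Delta)$ gives $\max_{t\le N+1}|x_t|\ge c_*2^{N/13}$.*

*Hence the largest radius for which output feedback can keep the state uniformly bounded cannot be approximated within any factor.*

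*Proof.* We again work with the plant before $E$ is rescaled. A noise sequence has the form (20) exactly when $|v_t|\le1+\kappa|z_t|$ for all $t$. The first assertion is therefore Lemma 4.2 for deterministic noise.

For the second, let $\kappa\ge10^7$ and take the uniform noise of Lemma 4.4 with $\theta=1/7$ and $\rho=\kappa/7$. Since $|\omega_t|\le\sqrt{45}<7$, every realization is admissible. Some realization attains at least the mean-square lower bound of that lemma. ∎

## 6 Conclusions

We have studied the largest distributed uncertainty that output feedback can tolerate over long horizons. When the process noise may be singular, this margin admits no algorithmic approximation, even for stable time-invariant plants of a fixed dimension. No counterpart of the single-constraint theory can therefore compute it in general. For constraints in mean and under Assumption 1, a nonsingular noise covariance removes the obstruction: linear periodic controllers approach the margin, with an explicit bound on the period.

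Two questions remain open. We do not know whether the pathwise margin $\kappa_{\rm p}$ is computable when $V\succ0$. Nor do we know the smallest numbers of states and inputs for which Theorem 4.1 holds.

## A Entropy inequalities

Relative entropy is jointly convex in its two arguments. Moreover, every measurable $\varphi\ge0$ satisfies $\int\varphi\,d\tilde f\le\mathcal R(\tilde f\|f)+\ln\int e^\varphi df$ [17]. The choice $\varphi=a|v|^2/2$ gives the following bound.

**Lemma A.1.** *If $f=\mathcal N(0,I)$ on $\mathbf R^\ell$ and $0<a<1$, then*

$$
a\int|v|^2d\tilde f\le2\mathcal R(\tilde f\|f)-\ell\ln(1-a).
$$

**Lemma A.2.** *Let $X$ and $Y$ be independent scalar variables, each Gaussian or uniform, with variances $\sigma_X^2,\sigma_Y^2>0$. Every estimator of $X$ based on $X+Y$ has mean-square error at least $\frac18\min\{\sigma_X^2,\sigma_Y^2\}$.*

*Proof.* Let $\mathsf h$ denote differential entropy. The error is at least $e^{2\mathsf h(X|X+Y)}/(2\pi e)$ [18, Section 8.6], and

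$$
\mathsf h(X|X+Y)=\mathsf h(X)+\mathsf h(Y)-\mathsf h(X+Y).
$$

We have $e^{2\mathsf h(X)}\ge12\sigma_X^2$, $e^{2\mathsf h(Y)}\ge12\sigma_Y^2$ and $e^{2\mathsf h(X+Y)}\le2\pi e(\sigma_X^2+\sigma_Y^2)$. The error is therefore at least

$$
\Big(\frac{12}{2\pi e}\Big)^2\frac{\sigma_X^2\sigma_Y^2}{\sigma_X^2+\sigma_Y^2}\ge\frac18\min\{\sigma_X^2,\sigma_Y^2\}.\qquad∎
$$

## B Convex optimization

**Theorem B.1** [19, Section 8.6]. *Let $\Omega$ be a convex set, let $\varphi:\Omega\to\mathbf R$ be concave, and let $\gamma_0,\dots,\gamma_N:\Omega\to\mathbf R$ be convex. Suppose that all $\gamma_t$ are negative at some common point, and that $\varphi\le J<\infty$ wherever all $\gamma_t\le0$. Then there are $\mu_t\ge0$ such that $\varphi-\sum_t\mu_t\gamma_t\le J$ on $\Omega$.*

**Theorem B.2** [20]. *Let $\mathcal U$ and $\mathcal X$ be convex subsets of finite-dimensional spaces, with $\mathcal X$ compact. If $\varphi(U,X)$ is continuous, convex in $U$ and concave in $X$, then $\inf_U\sup_X\varphi=\sup_X\inf_U\varphi$.*
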